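\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Agents}{\mathcal{A}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\SND}{\mathrm{SND}}
\newcommand{\SNDu}{\mathrm{SND}^{\mathrm{u}}_{G}}
\newcommand{\Dmax}{D_{\max}}

\title{One Edge Is Enough: A Short Proof of Concentration for Graph-SND}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-SND estimates the mean behavioral distance in a team of $n$ agents
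from the distances on $m$ sampled pairs. Its concentration theorem rests
on Hoeffding's inequality for sampling without replacement, which is
usually proved by comparison with independent draws or by a martingale.
We give a proof that uses neither, and no induction. After exponential
tilting, conditioning once on all edges but one gives a linear inequality
for the tilted mean of an edge, and solving it gives the theorem. The
proof is self-contained, keeps the exact constant, and yields Serfling's
finite-population correction with no further work. Conditioning on all
edges but two proves the companion bound for random $d$-regular graphs
without the configuration model or asymptotic enumeration. At
$d=\Theta(\log n)$ this lowers the stated error from order
$\sqrt{\log n/n}$ to order $1/\sqrt{n\log n}$. We also include elementary
proofs of the distortion bounds for fixed graphs.
\end{abstract}

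% ============================================================
\section{Introduction}
\label{sec:intro}

System Neural Diversity (SND) summarizes how differently the agents of a
team behave by the mean distance between two of their policies
\citep{bettini2025}. To avoid computing all $N=\binom n2$ distances,
\citet{ray2026} introduced Graph-SND, the mean over the edges of a sparse
graph. The main guarantee for the sampled estimator is the concentration
theorem \citep[Theorem~9]{ray2026}: if distances lie in $[0,\Dmax]$ and a
Bernoulli graph has $m$ edges, the error is at most
$\Dmax\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta$.
The proof given there reduces the claim to a theorem of
\citet{hoeffding1963}, and that theorem carries the difficulty, namely
the dependence between the sampled edges.

We handle this dependence in one line. Center the distances, divide them
by $\Dmax$, and reweight each sample by $e^{\lambda S}$, where $S$ is its
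sum. By symmetry, all sampled edges have the same mean $a$ under the new
law. Given $m-1$ of them, the last is chosen from the $N-m+1$ unused
pairs, whose values sum to minus those of the given edges. Reweighting
this single choice raises its mean by at most $\lambda/4$. Hence
\begin{equation}
\label{eq:idea}
a\;\le\;-\frac{(m-1)\,a}{N-m+1}+\frac{\lambda}{4}.
\end{equation}
Since $ma$ is the derivative of $\log\E e^{\lambda S}$, the theorem
follows.

\paragraph{Contributions.}
(i) We prove the concentration theorem, with its exact constant and
Serfling's correction, from \eqref{eq:idea}
(Theorem~\ref{thm:concentration}). The argument is the textbook proof for
a \emph{single} bounded variable, with one conditioning inserted.
(ii) The same method proves a stronger form of Ray's bound for random
regular graphs (Proposition~\ref{prop:regular}).
(iii) For completeness we prove Ray's other theorem, on fixed graphs, and
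its expander corollary (Theorem~\ref{thm:distortion} and
Proposition~\ref{prop:expander}). We claim no new argument in (iii). That
theorem is a one-line double count that we cannot shorten, and for the
corollary a standard random walk replaces the citation to multicommodity
flow theory. None of our proofs invokes a result from \citet{ray2026} or
an external concentration inequality.

% ============================================================
\section{Related Work}
\label{sec:related}

\paragraph{Comparison with independent sampling.}
\citet[Theorem~4]{hoeffding1963} shows that sampling without replacement
is dominated in convex order by sampling with replacement.
\citet{luh2014} and \citet{benhamou2018} obtain such comparisons from
couplings. For exponential moments it is enough to use Maclaurin's
inequality for elementary symmetric polynomials. A short induction proves
it; see the case $k=1$ of \citet[Theorem~1]{ai2026}. Each of these routes
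first proves a comparison and then applies the bound for independent
variables, and the comparison discards the finite-population correction.

\paragraph{Martingales.}
\citet{serfling1974} obtains the correction by revealing the draws one at
a time, applying Hoeffding's lemma at each step, and estimating a sum of
inverse squares. This is also the approach of \citet{bardenet2015} and of
\citet[Lemma~4]{lee2026}. We use the same formula for the mean of the
unused values, but only once.

\paragraph{Resampling and tilting.}
The closest method is that of \citet{chatterjee2007}, who bounds the
derivative of a moment generating function by one step of a reversible
chain, such as a Gibbs update or a transposition. The strategy of our
proof is his. His Proposition~1.1 covers sampling without replacement,
with a weaker worst-case constant. Bounding conditional variances under a
tilted law is familiar from the entropy method for independent variables
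\citep{maurer2012}, and Lemma~\ref{lem:tilt} is textbook material
\citep[Chapter~2]{boucheron2013}. What we add is the observation that
these ingredients close up into \eqref{eq:idea} with no loss in the
constant. We are not aware of an earlier appearance of this derivation.

\paragraph{Regular graphs.}
\citet{ray2026} applies a permutation inequality in the configuration
model and then divides by the asymptotic probability of obtaining a simple
graph. Switchings, which go back to \citet{mckay1981}, allow one to work
with simple graphs directly. \citet{cook2017} combines them with
Chatterjee's method for regular digraphs. \citet[Proposition~2.3(c)]{cgj2018}
use double switchings and size biasing to prove variance-sensitive bounds
for edge sums, which already imply the rate of
Proposition~\ref{prop:regular} for sparse graphs. Our contribution there
is the short proof. For fixed expanders, Ray cites the routing bound of
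\citet{leighton1999}. We use routing by random walks, as in
\citet{broder1994}, and randomized rounding \citep{raghavan1987}.

% ============================================================
\section{Background}
\label{sec:background}

Let $\Agents=\{1,\dots,n\}$ with $n\ge2$, let $\Pairs$ be the set of
unordered pairs of agents, and put $N=|\Pairs|$. Each pair $e=\{i,j\}$ has
a fixed distance $D_e=D_{ij}\ge0$, and $D_{ii}=0$. We reserve the letter
$d$ for degrees. For a graph $G=(\Agents,E)$ with $E\ne\emptyset$, define
\[
\SND=\frac1N\sum_{e\in\Pairs}D_e,
\qquad
\SNDu=\frac1{|E|}\sum_{e\in E}D_e .
\]
How the distances arise from policies plays no role. The Bernoulli graph
$G_p$, for $p\in(0,1]$, contains each pair independently with probability
$p$. Logarithms are natural unless a base is shown.

A \emph{routing} of a connected graph $G$ assigns to each pair a path
joining its two agents. The \emph{edge forwarding index} $\pi(G)$ is the
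least $L$ such that some routing uses every edge at most $L$ times. Our
proofs apply whether or not adjacent pairs are required to use their own
edge.

% ============================================================
\section{Exponential Tilting}
\label{sec:method}

When $D_e\in[0,\Dmax]$ we may assume $\Dmax>0$, and we normalize by
\begin{equation}
\label{eq:normalize}
x_e=\frac{D_e-\SND}{\Dmax},
\qquad
S=\sum_{e\in E}x_e=|E|\,\frac{\SNDu-\SND}{\Dmax}.
\end{equation}
We use only two properties of the numbers $x_e$: they sum to zero, and
they lie in an interval of length one. Both hold for $-x_e$ as well, so it
suffices to bound upper tails.

\begin{definition}[Tilted law]
For a random variable $Y$ on a finite probability space and $\lambda\ge0$,
the law \emph{tilted by $e^{\lambda Y}$} has expectation
$\E_\lambda Z=\E[Ze^{\lambda Y}]/\E e^{\lambda Y}$.
\end{definition}

% ============================================================
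\section{Theoretical Analysis}
\label{sec:theory}

We first record two facts about tilting and then treat sampled, fixed and
random regular graphs in turn. Appendix~\ref{app:proofs} contains all the
proofs.

\subsection{Core properties}

\begin{lemma}[Tilted means]
\label{lem:tilt}
Let $\E_\lambda$ denote the tilt by $e^{\lambda Y}$.
\begin{enumerate}
\item[(a)] If $Y$ lies in an interval of length $c$, then
$\E_\lambda Y\le\E Y+\lambda c^2/4$ for all $\lambda\ge0$.
\item[(b)] If $v>0$ and $\E_\lambda Y\le b+v\lambda$ for all
$\lambda\ge0$, then $\Prob(Y\ge b+s)\le e^{-s^2/(2v)}$ for all $s\ge0$.
\end{enumerate}
\end{lemma}

\subsection{Sampling estimators of SND}

\begin{theorem}[Concentration]
\label{thm:concentration}
Suppose $D_e\in[0,\Dmax]$ for every $e\in\Pairs$. Let $G=G_p$, conditioned
on having $m\ge1$ edges, and put $\rho=1-(m-1)/N$. For every
$\delta\in(0,1)$, with probability at least $1-\delta$,
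\[
\bigl|\SNDu-\SND\bigr|
\;\le\;\Dmax\sqrt{\frac{\rho\log(2/\delta)}{2m}}
\;\le\;\Dmax\sqrt{\frac{\log(2/\delta)}{2m}} .
\]
\end{theorem}

The second bound is Theorem~9 of \citet{ray2026}. The first is Serfling's
refinement, quoted there as Remark~11.

\subsection{Fixed graphs}

The next two statements contain Theorem~12 and Corollary~13 of
\citet{ray2026}.

\begin{theorem}[Fixed-graph distortion]
\label{thm:distortion}
If $G$ is connected and the distances obey the triangle inequality, then
\[
\frac{|E|}{N}\,\SNDu\;\le\;\SND\;\le\;\frac{|E|\,\pi(G)}{N}\,\SNDu .
\]
Both coefficients equal $1$ when $G=K_n$.
\end{theorem}

\begin{proposition}[Expanders]
\label{prop:expander}
Let $G$ be connected and $d$-regular, with second largest adjacency
eigenvalue $(1-\gamma)d$, and put $\ell=\lceil(2/\gamma)\log(2n)\rceil$.
If the distances obey the triangle inequality, then
\[
\tfrac12\,\SNDu\;\le\;\frac{n-1}{n}\,\SND\;\le\;\ell\,\SNDu .
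\]
Moreover $\pi(G)\le1+\log_2|E|+n\ell/(d\log2)$. Thus, for $\gamma$ bounded
below, the distortion is $O(\log n)$ and $\pi(G)=O(n\log n/d)$.
\end{proposition}

\subsection{Random regular graphs}

\begin{proposition}[Probabilistic distortion]
\label{prop:regular}
Suppose $D_e\in[0,\Dmax]$ for every $e\in\Pairs$. Let $1\le d<n$ with $nd$
even, and let $G$ be a uniformly random simple $d$-regular graph on
$\Agents$. For every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}
\label{eq:regular}
\bigl|\SNDu-\SND\bigr|
\;\le\;2\Dmax\left(\sqrt{\frac{\log(2/\delta)}{nd}}+\frac{d+1}{n}\right).
\end{equation}
\end{proposition}

\begin{remark}[Recovery of the original bound]
Proposition~19 of \citet{ray2026} assumes $d\ge3$ and $d^2=o(n)$, and
bounds the error by
\begin{equation}
\label{eq:ray}
\Dmax\sqrt{\frac{8\log(4/\delta)+2(d^2-1)}{nd}} .
\end{equation}
This follows from \eqref{eq:regular} whenever $d\ge3$ and $n\ge8d$, which
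covers that regime. Indeed, the square of the right side of
\eqref{eq:regular}, divided by $\Dmax^2$, is at most
\[
\frac{8\log(2/\delta)}{nd}+\frac{8(d+1)^2}{n^2},
\qquad\text{and}\qquad
\frac{8(d+1)^2}{n^2}\le\frac{(d+1)^2}{nd}\le\frac{2(d^2-1)}{nd}.
\]
For fixed $\delta$ and $d=\Theta(\log n)$, the bound \eqref{eq:regular} is
smaller than \eqref{eq:ray} by a factor of order $\log n$.
\end{remark}

% ============================================================
\section{Discussion}
\label{sec:discussion}

Complete proofs of Theorem~\ref{thm:concentration} along any of the routes
in Table~\ref{tab:routes} use Hoeffding's lemma and the exponential Markov
inequality. Lemma~\ref{lem:tilt} is the usual proof of these two facts,
cut at a different point. The routes differ in what else they need.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.17\linewidth}p{0.57\linewidth}c}
\toprule
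Route & Additional work & Gives $\rho$\\
\midrule
Convex order & Independent sample; a symmetrization or coupling; Jensen's
inequality & no\\
Maclaurin & Symmetric polynomials; an induction proving the inequality
& no\\
Martingale & Rescaled partial sums; $m$ successive conditionings; for
$\rho$, an estimate of $\sum_k(N-k)^{-2}$ & yes\\
This paper & One conditioning; solving \eqref{eq:idea} for $a$ & yes\\
\bottomrule
\end{tabular}
\caption{What each proof needs beyond the case of one bounded variable.}
\label{tab:routes}
\end{table}

\paragraph{Why one edge is enough.}
The derivative of $\log\E e^{\lambda S}$ is the mean of a sum, so it splits
into $m$ equal terms however the edges depend on each other. The
dependence enters only through the first term on the right of
\eqref{eq:idea}, and its sign is favorable: large sampled values leave
small unused ones. Dropping that term when $a\ge0$ gives Hoeffding's
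bound, and keeping it gives Serfling's.

\paragraph{Limitations and future work.}
Theorem~\ref{thm:concentration} is a classical inequality, and only its
derivation is offered as new. The longer routes give things that ours does
not: convex order controls all convex test functions, and martingales give
maximal inequalities. Our bounds also ignore the variance of the
distances, and we do not revisit Ray's nuclear-norm estimate. It would be
useful to know whether a variance-sensitive form of
Lemma~\ref{lem:tilt}(a) leads to an equally short Bernstein--Serfling
bound.

\section{Conclusion}

The concentration theorem for Graph-SND follows from the conditional law
of one edge under an exponential tilt. When degrees are fixed, the
smallest possible change involves two edges, and the same calculation
applies. Neither case needs an auxiliary model with more independence.

% ============================================================
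\appendix
\section{Proofs}
\label{app:proofs}

The notation $x_e$ and $S$ is that of \eqref{eq:normalize}. The first two
proofs together form the complete proof of the main theorem.

\subsection*{Proof of Lemma~\ref{lem:tilt} (Tilted means)}

(a) The derivative of $\E_\lambda Y$ in $\lambda$ is
$\E_\lambda Y^2-(\E_\lambda Y)^2$. This variance is at most $c^2/4$,
because $Y$ is within $c/2$ of the midpoint of its interval. Integrate
from $0$.

\smallskip\noindent
(b) The derivative of $\log\E e^{\lambda Y}$ is $\E_\lambda Y$, so
$\log\E e^{\lambda Y}\le b\lambda+v\lambda^2/2$. By Markov's inequality,
$\Prob(Y\ge b+s)\le e^{v\lambda^2/2-\lambda s}$. Take $\lambda=s/v$. \qed

\subsection*{Proof of Theorem~\ref{thm:concentration} (Concentration)}

All edge sets of size $m$ are equally likely under $G_p$. Listing the
edges in random order therefore gives a uniform sequence $e_1,\dots,e_m$
of distinct pairs. Tilt by $e^{\lambda S}$. The tilted law is symmetric in
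$e_1,\dots,e_m$, so $a=\E_\lambda x_{e_i}$ does not depend on $i$.

Given $e_2,\dots,e_m$, the tilted law picks $e_1$ from the $N-m+1$ other
pairs with probability proportional to $e^{\lambda x_{e_1}}$. The values
of those pairs sum to $-(x_{e_2}+\dots+x_{e_m})$. By
Lemma~\ref{lem:tilt}(a), applied to a uniform choice among them,
\[
\E_\lambda[x_{e_1}\mid e_2,\dots,e_m]
\;\le\;-\frac{x_{e_2}+\dots+x_{e_m}}{N-m+1}+\frac\lambda4 .
\]
Taking $\E_\lambda$ gives \eqref{eq:idea}, that is, $a\le\rho\lambda/4$.
Thus $\E_\lambda S\le m\rho\lambda/4$, and Lemma~\ref{lem:tilt}(b) gives
$\Prob(S\ge mt)\le e^{-2mt^2/\rho}$ for $t\ge0$. The same bound holds for
$-S$. Take $t=\sqrt{\rho\log(2/\delta)/(2m)}$. \qed

\subsection*{Proof of Theorem~\ref{thm:distortion} (Fixed-graph distortion)}

This is Ray's argument. For an optimal routing $(R_f)_{f\in\Pairs}$,
nonnegativity and the triangle inequality give
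\[
\sum_{e\in E}D_e\;\le\;\sum_{f\in\Pairs}D_f
\;\le\;\sum_{f\in\Pairs}\sum_{e\in R_f}D_e
\;\le\;\pi(G)\sum_{e\in E}D_e .
\]
Divide by $N$. On $K_n$ we have $|E|=N$, and routing each pair along its
own edge shows $\pi(K_n)=1$. \qed

\subsection*{Proof of Proposition~\ref{prop:expander} (Expanders)}

\emph{Lower bound.} Average $D_{ij}\le D_{ik}+D_{kj}$ over a uniform
oriented edge $(i,j)$ and an independent uniform agent $k$. By regularity
$i$ and $j$ are each uniform, so $\SNDu\le2\frac{n-1}{n}\SND$.

\emph{Upper bound.} Let $A$ be the adjacency matrix, and let
$Z_0,\dots,Z_\ell$ be the walk with transition matrix $W=(I+A/d)/2$ and a
uniform start. On the orthogonal complement of the constants, the
eigenvalues of $W$ lie in $[0,1-\gamma/2]$. Hence every entry of $W^\ell$
is at least $1/n-e^{-\gamma\ell/2}\ge1/(2n)$, and
\begin{equation}
\label{eq:mix}
\Prob(Z_0=i,\ Z_\ell=j)\ge\frac1{2n^2}\qquad\text{for all }i,j .
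\end{equation}
Each step stays put with probability $1/2$ and otherwise crosses a uniform
edge. By \eqref{eq:mix} and the triangle inequality,
\[
\frac{n-1}{2n}\,\SND\;\le\;\E D_{Z_0Z_\ell}\;\le\;\frac\ell2\,\SNDu .
\]

\emph{Forwarding index.} Let $q_{ij}(e)$ be the probability that the walk
crosses $e$, given $Z_0=i$ and $Z_\ell=j$. Time reversal gives
$q_{ij}(e)=q_{ji}(e)$. Without conditioning, the walk crosses $e$ with
probability at most $\ell/(nd)$, so \eqref{eq:mix} yields
$\sum_{i<j}q_{ij}(e)\le n\ell/d$. Draw one conditioned walk for each pair,
independently, and let $L_e$ count the walks that cross $e$. Then
\[
\E\sum_{e\in E}2^{L_e}=\sum_{e\in E}\prod_{i<j}\bigl(1+q_{ij}(e)\bigr)
\le|E|\exp(n\ell/d).
\]
So some outcome has $L_e\le\log_2|E|+n\ell/(d\log2)$ for every $e$. Erase
loops from the walks, and reroute adjacent pairs along their own edges.
This adds at most $1$ to each load. \qed

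\subsection*{Proof of Proposition~\ref{prop:regular} (Probabilistic distortion)}

Put $m=nd/2$ and $\beta=2(d+1)/n$. Set $x_{ii}=0$, so that the $n^2$
values $x_{ij}$ still sum to zero and lie in an interval of length one.
Choose $G$, and then two independent uniform oriented edges $(i,j)$ and
$(k,l)$ of $G$. The outcome $\omega=(G,i,j,k,l)$ is uniformly distributed.
Define
\[
\Delta=x_{ij}+x_{kl}-x_{ik}-x_{jl}\in[-2,2].
\]
Tilt by $e^{\lambda S}$. Since $S$ depends only on $G$, the two edges are
still independent and uniform given $G$. By regularity, each of $(i,k)$
and $(j,l)$ is then uniform on $\Agents^2$ given $G$. Consequently
\begin{equation}
\label{eq:drift}
\E_\lambda\Delta=\frac2m\,\E_\lambda S .
\end{equation}

Call $\omega$ \emph{blocked} if $k$ is equal or adjacent to $i$, or if $l$
is equal or adjacent to $j$. This has tilted probability at most $\beta$,
so blocked outcomes contribute at most $2\beta$ to $\E_\lambda\Delta$.

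If $\omega$ is not blocked, then $i,j,k,l$ are distinct and $ik,jl$ are
non-edges. Replacing $ij,kl$ by $ik,jl$ gives a simple $d$-regular graph
$G^*$. The outcome $\omega^*=(G^*,i,k,j,l)$ is not blocked, and
$\omega^{**}=\omega$. Thus the unblocked outcomes split into pairs, with
\[
\Delta(\omega^*)=-\Delta(\omega),
\qquad
S(\omega)-S(\omega^*)=\Delta(\omega).
\]
On each pair, $\Delta$ has untilted mean zero and $S-\Delta/2$ is
constant, so the conditional law is tilted by $e^{(\lambda/2)\Delta}$.
Lemma~\ref{lem:tilt}(a) with $c=4$ bounds the tilted mean of $\Delta$ on
the pair by $2\lambda$.

Altogether $\E_\lambda\Delta\le2\beta+2\lambda$, and \eqref{eq:drift}
gives $\E_\lambda S\le m\beta+m\lambda$. By Lemma~\ref{lem:tilt}(b),
$\Prob(S\ge m\beta+mt)\le e^{-mt^2/2}$ for $t\ge0$. The same bound holds
for $-S$. Taking $t=2\sqrt{\log(2/\delta)/(nd)}$ proves
\eqref{eq:regular}. \qed

\end{document}
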